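# How close to uniform can a detectable pattern on the hypersphere be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Pham measure the non-uniformity of a law on $\mathbb S^{p-1}$ by the Kolmogorov distance $d$ between distributions of inner products. They show that the associated test is consistent when $nd\to\infty$. We ask whether this condition is necessary. It is necessary for $p=2,3$, necessary up to logarithms for $p=4$, and not necessary for any $p\ge5$. For $5\le p=o(n)$, the smallest distance at which the test can be consistent is $(p/n)^{p/4}$, up to a logarithmic factor in $n$. In high dimensions, slightly more than $p$ observations can therefore reveal an alternative at exponentially small distance.

These results follow from a sharp quantitative form of the fact that the law of one inner product characterizes uniformity. A small error $d$ in that law forces an error of order at most $d^{4/p}/p$ in the joint law of two inner products with a common point, uniformly in $p\ge5$. The bound is nearly attained by the directions of a shifted random lattice together with those of its dual.

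## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a law $\mu$ on $\mathbb S^{p-1}$, where $p=p_n$ may be fixed or may diverge. We wish to test whether $\mu$ is the uniform law $\mu_0$. Write $F_\mu$ for the distribution function of $X_1^\top X_2$, and $F=F_{\mu_0}$. Jiang and Pham [2025] introduced
$$
d(\mu)=\sup_t|F_\mu(t)-F(t)|,\qquad
T_n=\sup_t\Big|\binom n2^{-1}\sum_{i<j}\mathbf 1\{X_i^\top X_j\le t\}-F(t)\Big|.
$$
They proved that $d(\mu)=0$ only for $\mu=\mu_0$. They also proved that rejecting for large $nT_n$ is consistent under the *separation condition*
$$
n\,d(\mu_n)\to\infty, \tag{1}
$$
and that the rate $1/n$ is minimax for $d$.

A minimax bound says that some alternatives with $d\ll1/n$ escape the test. It leaves open whether all of them do. Since $T_n$ is the empirical version of $d$, one might expect so, and the three parametric models of Jiang and Pham agree with this expectation. We ask:

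> Can $T_n$ detect an alternative that violates (1)? If so, how small can its distance be?

The question concerns the stability of the characterization of $\mu_0$. The distance $d$ averages over both points of a pair. The statistic $T_n$ also responds to how the sphere looks from each observed point. We therefore need to know how irregular these individual views can be when their average is almost exactly right.

### 1.1 Related literature

The empirical law of pairwise angles was studied by Cai, Fan and Jiang [2013]. For detection thresholds of other high-dimensional tests, see Cutting, Paindaveine and Verdebout [2017] and Pham [2026]. Four lines of work are closer to our question.

1. *The consistency proof of Jiang and Pham.* The second case in the proof of their Theorem 2 shows that a large first Hoeffding projection makes the test reject. We use that argument in Proposition 1. They do not compare the size of this projection with $d$.

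2. *Cap discrepancy.* The invariance principle of Stolarsky [1973] implies that the mean squared discrepancy of caps with *uniformly distributed* centers is at most a dimensional constant times $d$. Our centers are drawn from $\mu$ itself, and this changes the exponent.

3. *Pinned distances.* Mémoli and Needham [2022] study what global and pointwise distance distributions determine. Falconer's distance problem and its pinned version [Falconer, 1985; Liu, 2019] concern the size of distance sets under a dimension assumption. Our upper bound follows their pattern of combining an energy estimate with Fourier decay. The use of lattices to create irregular distance counts comes from Falconer [1985]; see also Iosevich and Senger [2016]. Here the irregularity must in addition be invisible in the unpinned law.

4. *Random lattices.* We use the mean value theorems of Siegel [1945] and Rogers [1955], and the random shift of Kendall [1948]. Laarhoven [2026] applies such formulas to angular statistics of high-dimensional lattices.

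We know of no earlier sharp comparison between $d$ and the pinned laws.

### 1.2 Our contribution

- **Stability.** We bound the mean squared error of the pinned laws by a multiple of $d$, $d\log(1/d)$ or $d^{4/p}/p$, according as $p\le3$, $p=4$ or $p\ge5$. The exponent is optimal in every dimension, and so is the factor $1/p$ (Theorem 1).

- **A critical dimension.** Condition (1) characterizes consistency on the circle and on $\mathbb S^2$. It does not do so for any sequence $p_n\ge5$ (Theorem 2).

- **The smallest detectable distance.** For $5\le p=o(n)$, we determine this distance up to a logarithmic factor in the sample size (Theorem 3).

- **Technical contribution.** We construct a weighted lattice configuration of effective size $M$ whose inner products are, up to a factor $C^p\log M$, as well distributed as those of $M$ independent uniform points. Seen from a constant fraction of its own points, it is much less regular than a random configuration (Proposition 2).

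Section 2 introduces the pinned discrepancy. Section 3 states the main results, and Section 4 describes the extremal alternatives. Section 5 lists what remains open. The proofs are in Sections 6 and 7.

## 2 Measuring deviation from the observed points

### 2.1 Notation and preliminaries

The letters $c,C$ denote positive universal constants whose values may change. Powers of $p$ are absorbed into $C^p$. We write $\hat x=x/|x|$. We identify $F$ with its measure, which has density $c_p(1-t^2)^{(p-3)/2}$ with $1/\pi\le c_p\le\sqrt{p/2\pi}$.

We call $T_n$ *consistent* against $(\mu_n)$ if $nT_n\to\infty$ in probability. Equivalently, the power tends to one for every critical value of the form $A/n$.

Put
$$
\Delta_x(t)=\mu\{y:x^\top y\le t\}-F(t),\qquad \bar\Delta(t)=\int\Delta_x(t)\,\mu(dx),
$$
so that $d=d(\mu)=\sup_t|\bar\Delta(t)|$. Define
$$
V(\mu)=\sup_t\int\Delta_x(t)^2\,\mu(dx),\qquad D(\mu)=\sup_{x,t}|\Delta_x(t)|.
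$$
We call $V$ the *pinned discrepancy*. It is the three-point counterpart of $d$, because
$$
\mathbb P(X_1^\top X_2\le s,\ X_1^\top X_3\le t)-F(s)F(t)
=\mathbb E\,\Delta_{X_1}(s)\Delta_{X_1}(t)+F(s)\bar\Delta(t)+F(t)\bar\Delta(s).
$$
Thus the Kolmogorov distance of $(X_1^\top X_2,X_1^\top X_3)$ from its null law differs from $V$ by at most $2d$.

### 2.2 A criterion for consistency

**Proposition 1.** *Let $p_n\ge2$ be arbitrary.*

(i) *If $n\{d(\mu_n)+V(\mu_n)\}\to\infty$, then $T_n$ is consistent.*

(ii) *For every $\mu$ and $n\ge2$,*
$$
\mathbb E[nT_n]\le C\big(1+nd+\sqrt{nV\log n}+D\log n\big).
$$

The last term will be negligible in our applications. Our question thus reduces to comparing $V$ with $d$.

## 3 Asymptotic results for the distance $d$ and the test

### 3.1 Stability of the characterization

**Theorem 1.** *There is a universal $\varepsilon_0>0$ with the following properties.*

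(i) *Every probability measure on $\mathbb S^{p-1}$ with $0<d\le\varepsilon_0^p$ satisfies*
$$
V\le
\begin{cases}
Cd,&p=2,3,\\
Cd\log(1/d),&p=4,\\
Cp^{-1}d^{4/p},&p\ge5.
\end{cases}
$$

(ii) *For $p\ge5$ and $0<\varepsilon\le\varepsilon_0^p$, some $\mu$ with a smooth positive density satisfies*
$$
d(\mu)\le\varepsilon,\qquad V(\mu)\ge\frac cp\Big(\frac{\varepsilon}{\log(1/\varepsilon)}\Big)^{4/p}.
$$

In particular, for $p\ge5$ and $\exp(-e^p)\le\varepsilon\le\varepsilon_0^p$,
$$
\sup\{V(\mu):d(\mu)\le\varepsilon\}\asymp \varepsilon^{4/p}/p
$$
with universal constants. For $p\le4$ the exponent $1$ cannot be improved, since the density $1+\eta x_1$ has $V\asymp d\asymp\eta^2$.

The role of dimension four is explained by the following inequality, proved in Section 6.3 for $p\ge4$:
$$
\mu\{x:\sqrt p\,|\Delta_x(t)|>s\}\le (C/s)^{p/2}\,d,\qquad 0<s\le1. \tag{2}
$$
So $d$ controls the pinned error in weak $L^{p/2}(\mu)$, whereas the test responds to its $L^2(\mu)$ norm.

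### 3.2 Consistency below the separation rate

**Theorem 2.**

(i) *If $p\in\{2,3\}$, then $d\le\mathbb ET_n\le C(d+1/n)$ for every $\mu$. Consequently, $T_n$ is consistent if and only if (1) holds.*

(ii) *If $p=4$ and $n\,d(\mu_n)\log^2n$ is bounded, then $\mathbb E[nT_n]$ is bounded.*

(iii) *For every sequence $p_n\ge5$, the test is consistent against some $(\mu_n)$ with $n\,d(\mu_n)\to0$.*

The next result says how far below $1/n$ the test can reach.

**Theorem 3.** *Let $5\le p\le n$.*

(i) *If $d(\mu)\le\big(p/(n\log n)\big)^{p/4}$, then $\mathbb E[nT_n]\le C$.*

(ii) *Suppose $n/p\to\infty$, and let $a_n\to\infty$ arbitrarily slowly. Then $T_n$ is consistent against some alternatives with smooth positive densities and, for all large $n$,*
$$
d(\mu_n)\le(a_np/n)^{p/4}\log n.
$$

Thus an alternative at distance $d$ is always detected once $n\gg1/d$. Ignoring logarithms, it may already be detected at $n\approx p\,d^{-4/p}$, and it cannot be detected earlier.

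| Dimension | Is (1) necessary? | Smallest detectable $d$ |
|---|---|---|
| $p=2,3$ | yes | $1/n$ |
| $p=4$ | up to $\log^2 n$ | $1/n$, up to $\log^2 n$ |
| $5\le p=o(n)$ | no | $(p/n)^{p/4}$, up to a logarithmic factor in $n$ |
| $n=O(p)$ | no | open |

## 4 Alternatives generated from dual lattices

Let $\Lambda\subset\mathbb R^p$ be a Haar-distributed lattice of covolume one. Its dual $\Lambda^*$ has the same law. Given $\Lambda$, let $u$ be uniform on $\mathbb R^p/\Lambda$. For $R>0$, set
$$
\mathcal A=\Lambda+u,\qquad \mathcal B=\Lambda^*\setminus\{0\},\qquad w(x)=e^{-\pi|x|^2/R^2},
$$
$$
\mu=\frac1Z\Big(\sum_{a\in\mathcal A}w(a)\delta_{\hat a}+\sum_{b\in\mathcal B}w(b)\delta_{\hat b}\Big), \tag{3}
$$
where $Z$ is the total weight.

**Proposition 2.** *There is a universal $R_0$ such that, for $p\ge5$ and $R\ge R_0$, with probability at least $3/4$ the measure (3) satisfies*
$$
d(\mu)\le C^pR^{-p}\log R,\qquad V(\mu)\ge\frac{c}{pR^4}.
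$$
*The same bounds hold for some measure with a smooth positive density.*

Here is the mechanism. For $b\in\mathcal B$, every number $a^\top b$ lies in $\mathbb Z+u^\top b$. Seen from $b$, the set $\mathcal A$ is arranged in layers, and the central layers have relative mass of order $1/(\sqrt pR^2)$. The hemisphere centered at $b$ is therefore unbalanced by that amount. The sign of the imbalance depends on $u^\top b$ modulo one, and it cancels when we average over $b$.

**Remark 1.** Suppose $p\to\infty$ and $a_n\le\sqrt{n/p}$ in Theorem 3(ii). Then $d(\mu_n)$ is smaller than every power of $1/n$, and the Rayleigh and Bingham statistics remain tight. Indeed, in the notation of Section 6.1, both $P_k$ and $P_k^2$ have total variation at most $2k$. By (4), the second moment of $\binom n2^{-1/2}\sum_{i<j}e_k(X_i^\top X_j)$ is therefore at most
$$
1+CnkN_kd+Cn^2k^2N_kd^2,
$$
which is bounded for each fixed $k$.

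## 5 Conclusions and remarks

The law of one inner product identifies the uniform distribution in every dimension. It controls the joint law of two adjacent inner products at a linear rate only in low dimensions. From $p=5$ on, the test $T_n$ can be much more sensitive than its population distance suggests. Two points are not settled here.

1. For $p=4$, we do not know whether (1) is exactly necessary. Nor do we know whether the logarithms in Theorem 3 can be removed.

2. For $n=O(p)$, we show that (1) is not necessary, but we do not find the smallest detectable distance. This would require a version of Theorem 1 for $d\gg\varepsilon_0^p$. In particular, is there a constant $A$ such that $d\le p^{-A}$ forces $V\to0$ as $p\to\infty$?

## 6 Proofs

### 6.1 Technical preparation

Let $P_k=P_k^{(p)}$ be the Gegenbauer polynomial with $P_k(1)=1$. Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. The functions $e_k=\sqrt{N_k}P_k$ form an orthonormal basis of $L^2(F)$, and
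$$
(1+k/p)^{p-2}\le N_k\le C^p(1+k/p)^{p-2}.
$$
For a finite measure $\nu$, put $\Pi_k\nu(x)=N_k\int P_k(x^\top y)\nu(dy)$. Write $q_k=\int qP_k\,dF$ for the coefficients of a function $q$. With norms taken under $\mu_0$, the addition formula gives, for polynomials $q$,
$$
\begin{gathered}
\|\Pi_k\nu\|_2^2=N_k\iint P_k(x^\top y)\,d\nu\,d\nu,\qquad
\|\Pi_k\nu\|_\infty\le\sqrt{N_k}\,\|\Pi_k\nu\|_2,\\
\int q(x^\top y)\nu(dy)=\sum_kq_k\,\Pi_k\nu(x).
\end{gathered} \tag{4}
$$
We abbreviate $f_k=\Pi_k\mu$. The Jacobi polynomial bound of Erdélyi, Magnus and Nevai [1994] gives, for all $p\ge2$ and $k\ge0$,
$$
e_k(t)^2F'(t)\le Cp\,(1-t^2)^{-1/2}. \tag{5}
$$

**Lemma 1.** *For every integer $j\ge1$ and Borel set $E$,*
$$
\sum_{1\le k\le pj}\|f_k\|_2^2\le C^pj^{p-1}d,\qquad
\sum_{1\le k\le pj}\|f_k\|_\infty\le C^pj^{p-1}\sqrt d,
$$
$$
\sum_{k\le pj}\|\Pi_k(\mathbf 1_E\mu)\|_2^2\le C^p\big(\mu(E)+j^{p-1}d\big).
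$$

**Proof.** Let $r=2pj^2$, and let $\kappa(t)$ be the multiple of $(1+t)^r$ with $\int\kappa\,dF=1$. Rodrigues' formula and the beta integral give
$$
\kappa_k=\prod_{i=0}^{k-1}\frac{r-i}{r+p-1+i},\qquad
\kappa(1)=\frac{\Gamma(\frac{p-1}2)\Gamma(r+p-1)}{\Gamma(p-1)\Gamma(r+\frac{p-1}2)}\le C^pj^{p-1}.
$$
Hence $0\le\kappa_k\le1$. For $k\le pj$, each factor is at least $(1+3/j)^{-1}$, so $\kappa_k\ge e^{-3p}$. Since $\kappa$ is increasing, integration by parts yields
$$
\sum_{k\ge1}\kappa_k\|f_k\|_2^2=\int\kappa\,d(F_\mu-F)\le\kappa(1)d.
$$
This proves the first bound. The second follows from (4) and Cauchy–Schwarz.

For the third, let $g(x)=\int\kappa(x^\top y)\mu(dy)$, and define $g_E$ likewise from $\mathbf 1_E\mu$. Then $0\le g_E\le g$ and $\|g-1\|_2^2\le\kappa(1)d$. Pointwise,
$$
g_E^2\le2g_E+g(g-2)_+\le 2g_E+(g-1)^2.
$$
Integrating gives $\sum_k\kappa_k^2\|\Pi_k(\mathbf 1_E\mu)\|_2^2\le2\mu(E)+\kappa(1)d$. $\square$

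**Lemma 2.** *Let $\chi=\mathbf 1_{[-1,t]}$. For each integer $j\ge1$, there are polynomials $q^-\le\chi\le q^+$ of degree at most $pj$ such that $|q_0^\pm-F(t)|\le2/(\sqrt p\,j)$ and, for $k\ge1$,*
$$
|\chi_k|\le C^p(1+k/p)^{-p/2},\qquad |q_k^\pm-\chi_k|\le C^pj^{-1}(1+k/p)^{1-p/2}.
$$
*In particular, $|q_k^\pm|\le C^p(1+k/p)^{-p/2}$ for $1\le k\le pj$.*

**Proof.** The Gegenbauer differential equation gives
$$
\chi_k=-\frac{c_p}{p-1}(1-t^2)^{(p-1)/2}P_{k-1}^{(p+2)}(t). \tag{6}
$$
By (5), $(\sin\theta)^{(p-2)/2}|P_k(\cos\theta)|\le C\sqrt{p/N_k}$. Applied in dimension $p+2$, this bounds $\chi_k$.

The indicator of an arc has trigonometric majorants and minorants of degree at most $K$, each at $L^1[0,2\pi]$ distance $2\pi/(K+1)$ from it. These are Selberg's polynomials [Montgomery, 1994, Chapter 1]. Apply this to $\{\theta:\cos\theta\le t\}$ with $K=pj$, and take even parts. We obtain polynomials $q^\pm$ in $\cos\theta$ with
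$$
|q_k^\pm-\chi_k|\le\frac{\pi c_p}{pj}\sup_\theta(\sin\theta)^{p-2}|P_k(\cos\theta)|.
$$
The remaining claims follow. $\square$

By (4) and Lemma 2,
$$
-\frac2{\sqrt p\,j}+\sum_{k=1}^{pj}q_k^-f_k(x)\le\Delta_x(t)\le\frac2{\sqrt p\,j}+\sum_{k=1}^{pj}q_k^+f_k(x). \tag{7}
$$
Lemma 1 then gives $D\le2/(\sqrt p\,j)+C^pj^{p-1}\sqrt d$. For $d\le\varepsilon_0^p$, take $j=\lfloor c\,d^{-1/(2p)}\rfloor$ to get
$$
D\le Cp^{-1/2}d^{1/(2p)}. \tag{8}
$$

Below, the block index $i$ runs over powers of two. Put $I_1=\{1,\dots,p\}$ and $I_i=\{k:pi/2<k\le pi\}$ for $i\ge2$. Suppose $|\lambda_k|\le b_i\,i^{-p/2}$ on $I_i$. Since $\int_Ef_k\,d\mu=\langle f_k,\Pi_k(\mathbf 1_E\mu)\rangle$, Lemma 1 and Cauchy–Schwarz on each block give
$$
\Big|\int_E\sum_{k=1}^{pj}\lambda_kf_k\,d\mu\Big|
\le C^p\sum_{i<2j}b_i\Big(i^{-1/2}\sqrt{d\,\mu(E)}+i^{p/2-1}d\Big). \tag{9}
$$

### 6.2 Proof of Proposition 1

The Hoeffding decomposition reads
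$$
nT_n=\sup_t|n\bar\Delta(t)+2A_n(t)+W_n(t)|,\qquad
A_n(t)=\sum_{l=1}^n\big(\Delta_{X_l}(t)-\bar\Delta(t)\big), \tag{10}
$$
where $W_n/n$ is the degenerate part of the U-process. The kernels are indicators of nested sets. The maximal inequality of Nolan and Pollard [1987] for degenerate U-processes over VC classes therefore gives $\mathbb E\sup_t|W_n(t)|\le C$, whatever $\mu$ and $p$ are.

For (i), put $\sigma^2(t)=\operatorname{Var}\Delta_{X_1}(t)$. Since $\int\Delta_x^2\,d\mu\le\sigma^2+|\bar\Delta|$, we can choose $t_n$ with $n|\bar\Delta(t_n)|+n\sigma^2(t_n)\to\infty$. Along subsequences where $n\sigma^2(t_n)$ is bounded, $A_n(t_n)$ is tight and the first term of (10) diverges. Along subsequences where $n\sigma^2(t_n)\to\infty$, the Berry–Esseen theorem for bounded summands gives $\sup_y\mathbb P(|A_n(t_n)-y|\le K)\to0$ for every $K$. In both cases $nT_n\to\infty$ in probability.

For (ii), let $t_l=F^{-1}(l/m)$ for $0\le l\le m$. Monotonicity of distribution functions gives
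$$
\sup_t|A_n(t)|\le\max_l|A_n(t_l)|+n/m+2nd. \tag{11}
$$
Consider $m$ sums, each of $n$ independent centered variables bounded by $b$ and with variance at most $v$. By Bernstein's inequality, their expected maximum modulus is at most
$$
C\big(\sqrt{nv\log 2m}+b\log 2m\big). \tag{12}
$$
Take $m=n$, $v=V$ and $b=2D$. $\square$

### 6.3 Proof of Theorem 1

*Step 1: the upper bound for $p\ge4$.* Fix $t$, and let $E=\{x:\Delta_x(t)>4/(\sqrt p\,j)\}$. Integrate (7) over $E$ and use (9):
$$
\mu(E)/j\le C^p\big(\sqrt{d\,\mu(E)}+j^{p/2-1}d\big).
$$
Hence $\mu(E)\le C^p(j^2+j^{p/2})d\le(Cj)^{p/2}d$. The lower tail is treated with $q^-$. Taking $j=\lceil4/s\rceil$ proves (2).

Since $|\Delta_x|\le1$, we obtain, with $s_0=Cd^{2/p}$,
$$
V\le\frac1p\int_0^12s\min\{1,(s_0/s)^{p/2}\}\,ds+C^pd.
$$
For $p=4$ this is at most $Cd\log(1/d)$. For $p\ge5$ the integral is at most $5s_0^2$. Moreover, for $p\ge5$ and $\varepsilon_0$ small enough,
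$$
C^pd\le d^{4/p}/p\qquad\text{whenever } d\le\varepsilon_0^p. \tag{13}
$$

*Step 2: the upper bound for $p\le3$.* Let $L\asymp d^{-1/8}$ be a power of two. Write
$$
\Delta_x(t)=\sum_{i\le L}\Delta^{(i)}_x(t)+\Delta'_x(t),\qquad \Delta^{(i)}_x(t)=\sum_{k\in I_i}\chi_kf_k(x).
$$
Lemma 1 gives $\sum_{1\le k\le2pL}\|f_k\|_\infty\le Cd^{1/4}$. A polynomial of degree at most $2pL$ has the same integral under $\mu$ as under $(1+\sum_{1\le k\le2pL}f_k)\mu_0$. Apply this to $(\Delta^{(i)})^2$ and use Lemmas 1 and 2:
$$
|\Delta^{(i)}|\le Cd^{1/4},\qquad \int(\Delta^{(i)})^2d\mu\le C\|\Delta^{(i)}\|_2^2\le Cd/i. \tag{14}
$$

Next subtract $\sum_{i\le L}\Delta^{(i)}$ from (7), with $j\ge L$. By Lemma 2, the remaining coefficients satisfy the hypothesis of (9) with $b_i=C\min(1,i/L)$. As in Step 1,
$$
\mu\{|\Delta'|>4/j\}\le Cd\,(j^2/L+j^{3/2}).
$$
Also $|\Delta'|\le C/L$, by (7) with $j=L$. Integrating the tail over $[d,C/L]$ gives
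$$
|\Delta'|\le Cd^{1/8},\qquad
\int(\Delta')^2d\mu\le d^2+Cd\Big(\frac{\log(1/d)}L+L^{-1/2}\Big)\le Cd^{17/16}. \tag{15}
$$
The triangle inequality in $L^2(\mu)$ now yields $V\le Cd$.

*Step 3: the lower bound.* Apply Proposition 2 with $R=C(\varepsilon^{-1}\log(1/\varepsilon))^{1/p}$ for a sufficiently large $C$. $\square$

### 6.4 Proof of Theorem 3

For (i) we may assume that $n$ is large, so that $d\le\varepsilon_0^p$. Theorem 1 gives $nV\log n\le C$, and (13) gives $nd\le C$. By (8), $D\le Cp^{-1/2}(p/n)^{1/8}\le Cn^{-1/8}$. Now apply Proposition 1(ii).

For (ii) we may decrease $a_n$ so that $a_n\le\sqrt{n/p}$. Apply Proposition 2 with $R=C(n/(a_np))^{1/4}$. This gives the stated bound on $d$, together with $nV\ge ca_n\to\infty$. Proposition 1(i) gives consistency. $\square$

### 6.5 Proof of Theorem 2

*Part (i).* Jensen's inequality gives $\mathbb ET_n\ge d$. For the upper bound, the case $d=0$ follows from (10), and we may assume that $d$ is small. Use (11) with $m=\lceil1/d\rceil$, and split $A_n$ as in Step 2 of Section 6.3.

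By (6), the contribution of $\Delta^{(i)}$ is an even or odd trigonometric polynomial in $\arccos t$ of degree at most $4i$. Its supremum is thus at most twice its maximum over $Ci$ equally spaced angles. Combining (12), (14) and (15),
$$
\begin{aligned}
\mathbb E\max_l|A_n(t_l)|
&\le C\sum_{i\le L}\Big(\sqrt{nd\,i^{-1}\log2i}+d^{1/4}\log2i\Big)\\
&\quad+C\sqrt{nd^{17/16}\log 2m}+Cd^{1/8}\log 2m\\
&\le C(1+\sqrt{nd}).
\end{aligned}
$$
By (10), $\mathbb E[nT_n]\le C(1+nd)$. Hence (1) is necessary. It is sufficient by Proposition 1(i).

*Part (ii).* Combine Proposition 1(ii), Theorem 1 and (8).

*Part (iii).* For those $n$ with $n\ge p^{5/4}$, use Theorem 3(ii) with $a_n=(n/p)^{1/20}$. Writing $x=n/p\to\infty$, we have $nd\le p\,x^{1-19p/80}\log(px)\to0$, uniformly in $p\ge5$.

Along the remaining $n$ we have $p\to\infty$. Put $t_*=1/(2\sqrt p)$ and
$$
g(t)=\operatorname{sgn}(t)\big(\mathbf 1\{|t|\le t_*\}-\beta\,\mathbf 1\{|t|>t_*\}\big),
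$$
where $\beta$ is chosen so that $\int tg\,dF=0$. Then $\beta\to e^{1/8}-1\in(0,1)$. For a unit vector $v$ and $\eta=n^{-3/4}$, let
$$
\mu_n=(1-\eta)\big(1+g(x^\top v)\big)\mu_0+\tfrac\eta2(\delta_v+\delta_{-v}).
$$
Since $g$ is odd, a pair with one point from each component has inner product law exactly $F$. For two points from the first component, the density with respect to $F$ is $1+\sum_{k\ge3}\langle g,e_k\rangle^2N_k^{-1/2}e_k$, by (4). Therefore
$$
d\le\eta^2+N_3^{-1/2}\le n^{-3/2}+Cp^{-3/2}=o(1/n).
$$
On the other hand, $\Delta_v(t_*)=\beta(1-F(t_*))+O(\eta)\ge c$. So $nV\ge cn\eta\to\infty$, and Proposition 1(i) applies. $\square$

## 7 Proof of Proposition 2

Throughout this section, $p\ge5$, $M=R^p=\int w$, and $\mathcal F\phi(\xi)=\int\phi(x)e^{-2\pi i\xi^\top x}dx$.

### 7.1 Technical estimates and tools

*Mean values.* Almost surely the cosets $\Lambda+ku$, $k\in\mathbb Z$, are disjoint. We say that vectors in $\Lambda+ku$ have *level* $k$. For vectors, "independent" will mean linearly independent over $\mathbb Q$. For $r<p$, any levels $k_1,\dots,k_r$, and any integrable $\phi$,
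$$
\mathbb E\sum_{\substack{x_i\in\Lambda+k_iu\\ x_1,\dots,x_r\ \text{independent}}}\phi(x_1,\dots,x_r)=\int_{(\mathbb R^p)^r}\phi. \tag{16}
$$
When all levels vanish, this is the theorem of Siegel [1945] and Rogers [1955]. Otherwise a change of variables in $GL_r(\mathbb Z)$ reduces the levels to $(k,0,\dots,0)$ with $k\ne0$, and we first average over the uniform point $ku$. When all levels vanish, requiring $x_1$ to be primitive divides the right side by $\zeta(p)$, by Möbius inversion.

*A good event.* Let $\mathcal G$ be the event that each of $\Lambda,\Lambda^*$ has no nonzero vector shorter than $\sqrt p/20$ and satisfies $\sum_ve^{-\pi|v|^2}\le400$. By (16) and Markov's inequality, $\mathbb P(\mathcal G)\ge0.98$. On $\mathcal G$, both lattices satisfy
$$
\sum_{v\ne0}e^{-\pi x|v|^2}\le C^p\min(x^{-p/2},x^{-p}),\qquad x>0. \tag{17}
$$
For $x\le1$ this follows from Poisson summation. For $x\ge1$ the sum is at most $400e^{-\pi p(x-1)/400}$.

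Poisson summation and (17) give, for $|\arg z|\le\pi/4$ and every $y$,
$$
\Big|\sum_{v\in\Lambda+y}e^{-\pi z|v|^2}-z^{-p/2}\Big|\le C^p\min(1,|z|), \tag{18}
$$
and likewise for $\Lambda^*$. In particular, for $R\ge R_0$, the total weights of $\mathcal A$ and $\mathcal B$ both lie in $[0.9M,1.1M]$.

*Gaussian mixtures.* Let $\mathcal C$ be the contour $\{1/2+re^{\pm i\pi/4}:r\ge0\}$, oriented upward. Let $\gamma_a(x)=x^{a-1}e^{-x}/\Gamma(a)$. Laplace inversion gives, for $2\le a\le p$ and $x\ge0$,
$$
\gamma_a(x)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{-\zeta x}\,d\zeta}{(1-\zeta)^a},\qquad
\int_x^\infty\gamma_a=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{-\zeta x}\,d\zeta}{\zeta(1-\zeta)^a}. \tag{19}
$$
On $\mathcal C$ we have $|\arg\zeta|\le\pi/4$, $|\zeta|\ge1/2$ and $|1-\zeta|\ge c(1+|\zeta|)$. Therefore
$$
\int_{\mathcal C}|1-\zeta|^{-a}\log(2+|\zeta|)\,|d\zeta|\le C^p. \tag{20}
$$

### 7.2 The upper bound on $d$

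For $h$ with $\int h\,dF=0$, define
$$
S_{\mathcal A}(h)=\sum_{\substack{x,y\in\mathcal A\\ \text{independent}}}w(x)w(y)h(\hat x^\top\hat y),\qquad
Y(h)=\sum_{b\in\mathcal B}\sum_{a\in\mathcal A}w(a)w(b)h(\hat a^\top\hat b).
$$
Define $S_{\mathcal B}$ in the same way. With $h_t=\mathbf 1_{[-1,t]}-F(t)$,
$$
Z^2\bar\Delta(t)=S_{\mathcal A}(h_t)+S_{\mathcal B}(h_t)+2Y(h_t)+(\text{dependent pairs within }\mathcal A\text{ or }\mathcal B).
$$
The dependent pairs in $\mathcal A$ are diagonal. Those in $\mathcal B$ have the form $(c_1v,c_2v)$ with $c\in\mathbb Z^2$ primitive. By (16), their expected total weight is at most $M+M\sum_c|c|^{-p}\le CM$.

Choose $\ell$ with $M\le2^\ell<2M$, and let $\mathcal T=\{F^{-1}(l2^{-\ell}):0<l<2^\ell\}$. Then $d\le\max_{\mathcal T}|\bar\Delta|+1/M$. We will prove
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{t\in\mathcal T}\big(|S_{\mathcal A}(h_t)|+|S_{\mathcal B}(h_t)|+|Y(h_t)|\big)\Big]\le C^pM\log M. \tag{21}
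$$
By Markov's inequality, it follows that $\mathcal G$ and the stated bound on $d$ hold together with probability at least $0.97$.

*Step 1: removing the main fluctuation within each set.* Since $\Lambda^*$ and $\Lambda$ have the same law, it suffices to treat the sum $S$ over independent pairs in $\Lambda+\sigma u$, for $\sigma\in\{0,1\}$. Let $h=\mathbf 1_I-F(I)$ for an interval $I$, and put $\phi(x,y)=w(x)w(y)h(\hat x^\top\hat y)$.

Let $c$ range over primitive vectors of $\mathbb Z^2$, one from each pair $\pm c$. Let $\Phi_c$ be the density of the image of $\phi\,dx\,dy$ under $(x,y)\mapsto c_1x+c_2y$, obtained by integrating over fibers. Then
$$
\int\Phi_c=0,\qquad|\Phi_c(v)|\le M|c|^{-p}w(v/|c|).
$$
Let $S_c$ be the sum of $\Phi_c(v)$ over nonzero $v$ of level $\sigma(c_1+c_2)$.

We expand $\mathbb ES^2$ according to the intersection of the rational planes spanned by $(x,y)$ and $(x',y')$. Trivial intersections contribute zero, by (16).

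Suppose the planes meet in a line. Then there are unique $c,c'$, coprime $\alpha\ge1$ and $\beta\ne0$, and $z\in\Lambda+\mathbb Zu$ such that
$$
c_1x+c_2y=\alpha z,\qquad c_1'x'+c_2'y'=\beta z.
$$
Call $(\alpha,\beta)$ admissible if these equations are compatible with an integer level for $z$. Complete each of $c,c'$ to a basis of $\mathbb Z^2$. Apply (16) to $z$ and the two complementary vectors. The contribution of $(c,c')$ is
$$
J_{c,c'}=\sum_{(\alpha,\beta)\ \text{admissible}}\int\Phi_c(\alpha z)\Phi_{c'}(\beta z)\,dz.
$$
Even with $|\phi|$ in place of $\phi$, each integral is at most
$$
M^3(\alpha^2|c'|^2+\beta^2|c|^2)^{-p/2}\le M^3(\alpha|\beta||c||c'|)^{-p/2}.
$$
This is summable over all four indices, because $p\ge5$.

The same parametrization gives $\mathbb ES_cS_{c'}=J_{c,c'}$ and $\mathbb ESS_{c'}=\sum_cJ_{c,c'}$. Hence $S'=\sum_cS_c$ converges in $L^2$, and all the terms $J_{c,c'}$ cancel in $\mathbb E(S-S')^2$. Only quadruples whose two planes coincide remain.

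Such a quadruple is uniquely $l_1\otimes x_1+l_2\otimes x_2$. Here $l_1,l_2$ is a fixed reduced basis of a primitive rank-two lattice $\mathcal L\subset\mathbb Z^4$, and $x_1,x_2$ are independent with determined levels. By (16), the expected Gaussian weight attached to $\mathcal L$ is at most $M^2(\det\mathcal L)^{-p}$. Since $\det\mathcal L\ge\max(1,|l_1||l_2|/2)$,
$$
\sum_{\mathcal L}(\det\mathcal L)^{-p}\le C\Big(\sum_{l\in\mathbb Z^4\setminus0}|l|^{-5}\Big)^2\le C.
$$
Also $|h(s)h(s')|\le\mathbf 1_I(s)+\mathbf 1_I(s')+F(I)$. Therefore $\mathbb E(S-S')^2\le\nu(I)$ for a measure $\nu$ that does not depend on $I$ and has mass at most $CM^2$.

Each $[-1,t]$ with $t\in\mathcal T$ is a disjoint union of dyadic quantile intervals, at most one from each of $\ell$ generations. Within a generation, bound the maximum by the square root of the sum of squares. This gives
$$
\mathbb E\max_{t\in\mathcal T}|(S-S')(h_t)|\le CM\log M. \tag{22}
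$$

*Step 2: the removed term is small on $\mathcal G$.* Use the orthogonal coordinates $\xi=(c_1x+c_2y)/|c|$ and $\eta=(c_2x-c_1y)/|c|$. In these coordinates, $h(\hat x^\top\hat y)$ becomes a function $h_c(\xi,\eta)$. It is bounded by one and invariant under simultaneous rotations and dilations. For any unit vector $e$, it follows that
$$
\Phi_c(|c|\xi)=|c|^{-p}\int h_c(e,\eta)\,|\xi|^pe^{-\pi|\xi|^2(1+|\eta|^2)/R^2}\,d\eta.
$$
Put
$$
G(v)=|\mathbb S^{p-1}|\,|v|^pe^{-\pi|v|^2}=p\,\gamma_{p/2+1}(\pi|v|^2).
$$
Substituting $s=R|c|(1+|\eta|^2)^{-1/2}$ in polar coordinates gives
$$
\Phi_c(v)=M|c|^{-p}\int_0^{R|c|}\beta_c(s)\,G(v/s)\,\frac{ds}s,\qquad|\beta_c|\le1.
$$
As $\int\Phi_c=0$, we have, for the appropriate shift $y$,
$$
|S_c|\le M|c|^{-p}\int_0^\infty\Big|\sum_{v\in\Lambda+y}G(v/s)-s^p\!\int G\Big|\,\frac{ds}s.
$$
The range $s\le1$ contributes at most $C^p$ to this integral. This follows from (18), the bound $\int G\le C^p$, and
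$$
\int_0^1G(v/s)\,\frac{ds}s\le\int_{|x|\ge|v|}e^{-\pi|x|^2}dx\le2^{p/2}e^{-\pi|v|^2/2}.
$$
By (18)–(20), the range $s\ge1$ contributes at most
$$
C^p\int_{\mathcal C}|1-\zeta|^{-p/2-1}\int_1^\infty\min(1,|\zeta|/s^2)\,\frac{ds}s\,|d\zeta|\le C^p.
$$
Thus $|S'|\le C^pM$ on $\mathcal G$. Together with (22), this bounds the first two terms of (21).

*Step 3: splitting the mixed pairs.* Put $\phi_b(x)=w(x)h(\hat x^\top\hat b)$. As a function of $u$,
$$
\sum_{a\in\mathcal A}\phi_b(a)=\sum_{\xi\in\Lambda^*\setminus0}\mathcal F\phi_b(\xi)\,e^{2\pi i\xi^\top u}\qquad\text{in }L^2(du). \tag{23}
$$
Split this series according to whether $\xi$ is parallel to $b$. Summing against $w(b)$ gives $Y=Y^\parallel+Y^\perp$.

On $\mathcal G$, Cauchy–Schwarz bounds the $L^2(du)$ norm of (23) by $CM\|h\|_{L^2(F)}$. The same bound holds for each subseries. Hence
$$
\|Y^\perp(h)\|_{L^2(du)}\le CM^2\|h\|_{L^2(F)}. \tag{24}
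$$

*Step 4: frequencies not parallel to $b$.* We claim that for every $k\ge1$,
$$
\mathbb E\big[\mathbf 1_{\mathcal G}|Y^\perp(e_k)|^2\big]\le Cp^2M^2. \tag{25}
$$
For a unit vector $\omega$, put $\psi_\omega(x)=w(x)e_k(\hat x^\top\omega)$. Then $\mathcal F\psi_\omega(\eta)=H(|\eta|)e_k(\hat\eta^\top\omega)$, where $H$ does not depend on $\omega$ and $\int|H(|\eta|)|^2d\eta=\int w^2\le M$. By Parseval's identity in $u$, the left side of (25) is at most
$$
\mathbb E\sum_{\substack{\xi\in\Lambda^*\ \text{primitive}\\|\xi|\ge1/10}}\ \sum_{l\ge1}|H(l|\xi|)|^2\Big|\sum_{b\nparallel\xi}\psi_{\hat\xi}(b)\Big|^2.
$$
Expand the square. Independent triples $(\xi,b,b')$ contribute zero, since $\int\psi_\omega=0$.

For the other triples, the images of $b,b'$ in $\Lambda^*/\mathbb Z\xi$ are $\alpha z,\beta z$, with $\alpha\ge1$ and $\beta\ne0$ coprime. Put $\Psi_\xi(x)=\sum_{m\in\mathbb Z}\psi_{\hat\xi}(x+m\xi)$. Represent $z$ in the slab $0\le z^\top\xi<|\xi|^2$, and apply (16) to $(\xi,z)$. By Cauchy–Schwarz, the inner integral satisfies
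$$
\Big|\int_{\mathbb R^p/\mathbb Z\xi}\Psi_\xi(\alpha z)\Psi_\xi(\beta z)\,dz\Big|\le|\alpha\beta|^{-(p-1)/2}\|\Psi_\xi\|_2^2.
$$
This is summable in $\alpha,\beta$. The same estimate with $|\psi_\omega|$ justifies the rearrangements. So the left side of (25) is at most
$$
C\sum_{l\ge1}\int_{|\xi|\ge1/10}|H(l|\xi|)|^2\,\|\Psi_\xi\|_2^2\,d\xi. \tag{26}
$$

Let $\varrho=|\eta|$, where $\eta$ has density proportional to $|H(|\eta|)|^2$. Parseval's identity on the cylinder, polar coordinates and (5) give
$$
\|\Psi_\xi\|_2^2=\frac1{|\xi|}\sum_{m\in\mathbb Z}\int_{\eta^\top\xi=m}|\mathcal F\psi_{\hat\xi}|^2
\le CpM\,\mathbb E\sum_{|m|<\varrho|\xi|}\big(\varrho^2|\xi|^2-m^2\big)^{-1/2}. \tag{27}
$$
We need three facts about $\varrho$. All follow from Plancherel's theorem.

- Since $\|\nabla\psi_\omega\|_2^2=\int\big(|\nabla w|^2+k(k+p-2)w^2/|x|^2\big)$, we have $\mathbb E\varrho\le C(k+p)/R$.

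- Keeping only the angular part of $\|\nabla\mathcal F\psi_\omega\|_2^2=4\pi^2\int|x|^2w^2$ gives $k(k+p-2)\,\mathbb E\varrho^{-2}\le\pi pR^2$. Hence $\mathbb E\varrho\cdot\mathbb E\varrho^{-1}\le Cp$.

- The density of $\log\varrho$ is $|\varphi|^2$, where $\varphi(y)$ is proportional to $e^{py/2}H(e^y)$. The operator $x^\top\nabla+p/2$ anticommutes with $\mathcal F$, so $\|\varphi'\|_2=\|(x^\top\nabla+p/2)w\|_2/\|w\|_2=\sqrt{p/2}$. Consequently $\sum_{r\in\mathbb Z}\sup_{[r,r+1]}|\varphi|^2\le1+\sqrt{2p}$.

For every $A>0$,
$$
\int_A^{eA}\sum_{1\le m<x}(x^2-m^2)^{-1/2}\,\frac{dx}x\le C,
$$
because there are at most $eA$ terms and each contributes at most $C/A$. By the third fact, the terms $m\ne0$ in (27) have total expectation at most $C\sqrt p$. For $|\xi|\ge1/10$, we conclude that
$$
\|\Psi_\xi\|_2^2\le CpM\big(\sqrt p+|\xi|\,\mathbb E\varrho^{-1}\big).
$$
Substituting in (26) and using the second fact proves (25).

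Lemma 2 gives $|\langle h_t,e_k\rangle|\le C^p/k$ uniformly in $t$. For $k\le M^4$ use (25) and the triangle inequality. The remaining part of $h_t$ has $L^2(F)$ norm at most $C^pM^{-2}$, so for it we use (24) and sum over $t\in\mathcal T$. This yields
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{t\in\mathcal T}|Y^\perp(h_t)|\Big]\le C^pM\log M.
$$

*Step 5: frequencies parallel to $b$.* Fix a lattice in $\mathcal G$. Since $\mathcal B=-\mathcal B$, only the even part of $h_t$ matters. It vanishes almost everywhere for $t=0$. Otherwise it equals $\pm h/2$ almost everywhere, where
$$
h(s)=\mathbf 1\{|s|\le|t|\}-\pi_t,\qquad \pi_t=F([-|t|,|t|]).
$$
Put $\tau^2=t^2/(1-t^2)$. Nonzero points of $\mathcal T$ have $\tau\ge M^{-2}$.

In coordinates with first axis $b$, the condition $|\hat x^\top\hat b|\le|t|$ reads $|x'|^2\ge x_1^2/\tau^2$. Integrate over $x'$, apply (19), and then integrate over $x_1$. For $\xi\parallel b$, this gives
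$$
\frac{\mathcal F\phi_b(\xi)}M=\frac1{2\pi i}\int_{\mathcal C}\frac{z^{1/2}e^{-\pi zR^2|\xi|^2}\,d\zeta}{\zeta(1-\zeta)^{(p-1)/2}}-\pi_te^{-\pi R^2|\xi|^2},\qquad z=\frac1{1+\zeta/\tau^2}.
$$
Here $|\arg z|\le\pi/4$ and $(1+|\zeta|M^4)^{-1}\le|z|\le1$.

Write each parallel pair as $b=\alpha v$, $\xi=\beta v$, with $\alpha\ge1$ and $\beta\ne0$ coprime. Then
$$
\frac{Y^\parallel(h)}M=\frac1{2\pi i}\int_{\mathcal C}\frac{\Theta(z)\,d\zeta}{\zeta(1-\zeta)^{(p-1)/2}}-\pi_t\Theta(1), \tag{28}
$$
where
$$
\Theta(z)=z^{1/2}\sum_{\alpha,\beta}\vartheta\Big(\frac{\alpha^2}{R^2}+z\beta^2R^2;\ \beta u\Big),\qquad
\vartheta(x;u)=\sum_{v\in\Lambda^*\setminus0}e^{-\pi x|v|^2+2\pi iv^\top u}.
$$
For every $r>0$,
$$
\mathbb E_u\sup\big\{|\vartheta(x;u)|:\ |\arg x|\le\pi/4,\ r/4\le|x|\le r\big\}\le C^p\min(1,r^{-2}). \tag{29}
$$
For $r\ge1$ this follows from (17). For $r\le1$, Poisson summation bounds the supremum by $1+(4/r)^{p/2}\sum_{a\in\Lambda+u}e^{-\pi|a|^2/(2r)}$, whose mean is $1+8^{p/2}$.

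On a shell $\rho/2\le|z|\le\rho$ within the sector $|\arg z|\le\pi/4$, apply (29) with $r=\alpha^2/R^2+\rho\beta^2R^2$. Each $\beta u$ is uniform. Comparison with an integral gives $\sum_{\alpha,\beta}\min(1,r^{-2})\le C\rho^{-1/2}$. So the supremum of $|\Theta|$ over each shell has mean at most $C^p$.

For fixed $\zeta$, the points $z$ arising from $t\in\mathcal T$ lie in at most $C\log(M(2+|\zeta|))$ shells. By (28) and (20),
$$
\mathbb E_u\max_{t\in\mathcal T}|Y^\parallel(h_t)|\le C^pM\log M.
$$
This completes the proof of (21).

### 7.3 The lower bound on $V$

Take $t=0$. Almost surely no two vectors of $\mathcal A\cup\mathcal B$ are orthogonal, by (16) and the randomness of $u$. Since $\mathcal B$ is symmetric, for $b\in\mathcal B$ we have
$$
Z\Delta_{\hat b}(0)=-\frac12\sum_{a\in\mathcal A}w(a)\operatorname{sgn}(a^\top b)=Q_b^\parallel+Q_b^\perp,
$$
where the two terms are the subseries of (23) for $h=h_0$. Parseval's identity and (16) give
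$$
\mathbb E\sum_bw(b)|Q_b^\perp|^2=\int w(b)\,\|\phi_b\|_2^2\,db\le M^2.
$$
So this sum is at most $100M^2$ with probability at least $0.99$.

Now let $b$ be primitive, and let $\theta_b$ be the fractional part of $u^\top b$. Put $g(y)=e^{-\pi y^2/(R|b|)^2}$. One-dimensional Poisson summation gives
$$
Q_b^\parallel=-\frac{M}{2R|b|}\sum_{m\ge0}\big[g(m+\theta_b)-g(m+1-\theta_b)\big]
=\frac M{R|b|}\Big(\theta_b-\frac12+O\Big(\frac1{R|b|}\Big)\Big). \tag{30}
$$
For the last equality, write each difference as an integral of $-g'$, and use $\int_0^\infty(-g')=1$ and $\int_0^\infty|g''|\le C/(R|b|)$.

Call $b$ *bad* if it is not primitive, or $|b|>4R\sqrt p$, or $|\theta_b-1/2|<1/200$. By (16), the expected weight of the bad vectors is at most
$$
\Big(1-\frac1{\zeta(5)}+\frac1{32\pi}+\frac1{100}\Big)M\le0.06M.
$$
Their weight is therefore at most $M/2$ with probability at least $0.88$. On $\mathcal G$, the other vectors then have weight at least $0.4M$. For $R\ge R_0$, (30) shows that each of them satisfies $|Q_b^\parallel|\ge cM/(\sqrt pR^2)$.

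Since $Z\asymp M$, the triangle inequality gives
$$
\Big(\int\Delta_x(0)^2\mu(dx)\Big)^{1/2}\ge\frac c{\sqrt pR^2}-\frac C{R^{p/2}}\ge\frac{c}{2\sqrt pR^2}
$$
for $p\ge5$ and $R\ge R_0$. All the required events hold together with probability at least $0.97-0.01-0.12>3/4$.

Finally, fix such a $\mu$ and let $\mu^{(s)}$ be its convolution with the heat kernel at time $s$. This measure has a smooth positive density and converges weakly to $\mu$ as $s\to0$. Since $F$ is continuous, the portmanteau theorem on a finite quantile grid gives $\limsup_{s\to0}d(\mu^{(s)})\le d(\mu)$. Since $\mu\otimes\mu$ gives no mass to orthogonal pairs, the quantity
$$
\int\Delta_x(0)^2\,d\mu=\iiint h_0(x^\top y)\,h_0(x^\top z)\,d\mu^{\otimes3}
$$
is continuous along this approximation. A sufficiently small $s$ proves the last assertion. $\square$
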